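# Exactly Unbiased Variance Reduction for Ratio Metrics, and a Sharp Threshold in the Traffic Split

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the effect of a treatment on a ratio metric can be estimated with no bias and no loss of efficiency when the treatment may change the denominator. The answer depends on the traffic split. For a 50/50 Bernoulli experiment, we construct an estimator that is exactly unbiased for every finite population and accepts arbitrary machine learning adjustments. With consistent learners it attains the semiparametric variance bound under second moments alone. No other split has this property: for each of them, there is a bounded distribution under which every unbiased estimator has mean squared error exponential in the sample size. For a given distribution, we determine the critical split and the exact exponential rate below it. When the denominators are known in advance up to a factor $\kappa$, a single unbiased estimator is efficient for all such distributions if and only if both arms receive a share of the traffic larger than $\max_{0<u<1}\sin^2\{(\arccos u^\kappa-\arccos u)/2\}$.

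## 1 Introduction

Many metrics in online controlled experiments are ratios of two totals, such as clicks per pageview or revenue per active user. Their denominators often respond to the treatment. Jin and Ba (2021) develop cross-fitted estimators that attain the semiparametric variance bound for both count and ratio metrics. Their count estimator is also unbiased at every sample size, whichever learner is used. Their guarantees for ratio metrics are only asymptotic.

The gap is not a matter of routine bias correction. The classical unbiased ratio estimators use the population total of the denominator. An experiment reveals that total under the stable denominator assumption (SDA), which says that the treatment changes no unit's denominator. Without the SDA, the total is unobserved under both arms. This leads to the following question:

*When the treatment may change the denominator, can an estimator of the effect on a ratio metric be exactly unbiased over the randomization and still attain the optimal variance?*

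We show that it can, provided that each arm receives more than a critical share of the traffic. Below that share, unbiased estimators still exist, but the mean squared error of every one of them grows exponentially with the number of units. The critical share depends on how well the covariates predict the denominator. It never exceeds $1/2$, and it can be arbitrarily close to $1/2$. At the even split, one explicit estimator works for every distribution with finite second moments.

Section 2 describes the setting and earlier work. Section 3 constructs the estimator and treats the even split. Section 4 determines the critical split, and Section 5 shows that a slight relaxation of the SDA already incurs the full difficulty. Section 6 concludes. Proofs are in the appendices.

## 2 Problem setting and related work

### 2.1 Ratio metrics and unbiasedness

**Data.** Unit $i$ has covariates $X_i\in\mathbb R^d$ and potential outcomes $(Y_i(w),Z_i(w))$ for $w\in\{0,1\}$. The denominator counts analysis units, so we require throughout that
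$$Z_i(w)\in\{0\}\cup[1,\infty),\qquad Y_i(w)=0\ \text{ whenever }Z_i(w)=0.$$
The covariates and potential outcomes of the $n$ units form the *table* $\mathcal W$. The assignments $T_i$ are i.i.d. Bernoulli$(p)$ with $0<p<1$, independent of $\mathcal W$. We write $p_1=p$ and $p_0=1-p$. We observe $O_i=(X_i,T_i,Y_i,Z_i)$, where $(Y_i,Z_i)=(Y_i(T_i),Z_i(T_i))$.

**Unbiasedness.** Treating all $n$ units instead of none changes the metric by
$$\delta_n=R_1-R_0,\qquad R_w=\frac{\sum_{i}Y_i(w)}{\sum_{i}Z_i(w)},$$
with $0/0=0$. We call $\hat\delta$ *design-unbiased* if $\mathbb E[\hat\delta\mid\mathcal W]=\delta_n$ for every table whose two denominator totals are positive. Our lower bounds therefore do not depend on the convention for $0/0$.

**Efficiency.** We measure precision in the super-population model.

**Assumption 1** (Data generating process). The rows of $\mathcal W$ are i.i.d. from $\mathbb P$. For both $w$, the variables $Y(w)$ and $Z(w)$ have finite second moments, and $\mathbb E[Z(w)]>0$.

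Let $\theta_w=\mathbb E[Y(w)]/\mathbb E[Z(w)]$ and $\delta=\theta_1-\theta_0$. Let $\mu_{w,Y}$ and $\mu_{w,Z}$ be the conditional means of $Y(w)$ and $Z(w)$ given $X$. Jin and Ba (2021, Section 4.3) show that the semiparametric variance bound for $\delta$ is $\sigma^2=\operatorname{Var}(\phi_1-\phi_0)$, where
$$\phi_w=\frac1{\mathbb E[Z(w)]}\left[\frac{1\{T=w\}}{p_w}(Y-\theta_wZ)-\Big(\frac{1\{T=w\}}{p_w}-1\Big)\big(\mu_{w,Y}(X)-\theta_w\mu_{w,Z}(X)\big)\right].$$
We call a sequence of estimators *efficient at* $\mathbb P$ if $n\,\mathbb E(\hat\delta-\delta)^2\to\sigma^2$.

It is essential to use mean squared error here. When all units fall in arm $w$, the bias of that arm's sample ratio can be computed. Subtracting it on this event, with weight $p_w^{-n}$, gives unbiasedness and preserves the limiting distribution, but offers no useful control of the variance.

Two elementary obstructions explain our choice of target and design.

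**Proposition 1.** (i) No estimator satisfies $\mathbb E[\hat\delta]=\delta$ for every $\mathbb P$. (ii) No design-unbiased estimator exists under a design that never treats all units, such as complete randomization.

### 2.2 Related work

Unbiased ratio estimation is an old subject in survey sampling. Hartley and Ross (1954) and Mickey (1959) correct the ratio estimator using the known denominator total. Middleton and Aronow (2015) obtain unbiased estimators for cluster randomized experiments with fixed cluster sizes. These results correspond to the SDA. Recent work on covariate adjustment for ratios, including Kakehi (2026) and Najmi and Keselman (2026), uses large-sample linearization. We know of no earlier estimator that is both design-unbiased and efficient when the denominator total is unknown.

For a population total, Godambe and Joshi (1965) bound the expected variance of design-unbiased estimators. Aronow and Lopatto (2026) find the minimax unbiased estimator when each outcome lies in a known interval. These linear problems have no threshold in the sampling probability. Our lower bounds apply the same projection principle to products that involve all $n$ units.

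The value $1/2$ is familiar from unbiased estimation of the number of classes (Goodman, 1949; Good and Toulmin, 1956) and from lossy population recovery (Dvir et al., 2012; Polyanskiy et al., 2017). These are the closest technical precedents. There, an unbiased estimator with weights $\{-(1-p)/p\}^k$ is bounded exactly when $p\ge1/2$. Such weights are a limiting case of the products used below. Boundedness does not give variance of order $1/n$, however, and Section 3.3 shows that the classical choice fails at the even split. The efficiency results and the thresholds below $1/2$ are, to our knowledge, new.

We also use the Laplace representation of a reciprocal (see Cressie et al., 1981), augmented inverse probability weighting (Robins et al., 1994), and cross-fitting (Chernozhukov et al., 2018). That out-of-sample predictions preserve unbiasedness is known from Wager et al. (2016), Wu and Gagnon-Bartsch (2018), and Jin and Ba (2021).

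## 3 Unbiased variance reduction for ratio metrics

Our starting point is the identity
$$R_w=\int_0^\infty\sum_{i=1}^nY_i(w)e^{-tZ_i(w)}\prod_{j\ne i}e^{-tZ_j(w)}\,dt.\tag{1}$$
Each summand has one factor per unit. Since assignments are independent, we may replace every factor by its own unbiased estimator. The difficulty is that a product of $n$ noisy factors can have exponentially large variance.

### 3.1 Estimation procedure

The first step is to choose a *guess* $g_w(t,x)\in[0,1]$ for $e^{-tZ(w)}$. It is a nonrandom measurable function and may depend on $n$. We also choose a function $\gamma_w(x)$, which will be the limiting slope of $1-g_w$ at $t=0$. Define
$$\xi_{w,i}(t)=g_w(t,X_i)+\frac{1\{T_i=w\}}{p_w}\big(e^{-tZ_i}-g_w(t,X_i)\big),\qquad \eta_{w,i}(t)=\frac{1\{T_i=w\}}{p_w}Y_ie^{-tZ_i},$$
$$\hat R_w=\int_0^\infty\sum_{i=1}^n\eta_{w,i}(t)\prod_{j\ne i}\xi_{w,j}(t)\,dt.\tag{2}$$

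The second step subtracts a cross-fitted term of mean zero. The learners stay outside the product, so their errors are not compounded.

> **Algorithm 1: Unbiased variance reduction without SDA**
>
> 1. Split the units, independently of the data, into a fixed number $K\ge3$ of folds $\mathcal D^{(k)}$ whose sizes differ by at most one.
> 2. For each $k$ and $w$:
>    - On the next fold in cyclic order, let $\bar Y$ and $\bar Z$ be the averages of $1\{T_i=w\}Y_i/p_w$ and $1\{T_i=w\}Z_i/p_w$.
>    - On the remaining $K-2$ folds, fit estimators $\hat\mu^{(k)}_{w,Y}$ and $\hat\mu^{(k)}_{w,Z}$.
>    - Set $\hat h_w^{(k)}=\hat\mu^{(k)}_{w,Y}/\bar Z-(\bar Y/\bar Z^2)(\hat\mu^{(k)}_{w,Z}-\gamma_w)$, or $\hat h_w^{(k)}=0$ if $\bar Z=0$.
> 3. Return $\hat\delta=\hat\theta_1-\hat\theta_0$, where
> $$\hat\theta_w=\hat R_w-\frac1n\sum_{k=1}^K\sum_{i\in\mathcal D^{(k)}}\Big(\frac{1\{T_i=w\}}{p_w}-1\Big)\hat h_w^{(k)}(X_i).$$

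### 3.2 Unbiasedness and asymptotic inference

**Theorem 1** (Finite-sample unbiasedness). For any guesses and any learners, Algorithm 1 satisfies $\mathbb E[\hat\delta\mid\mathcal W]=\delta_n$ for every table.

The variance is governed by the second moment of a single factor,
$$\Lambda_w^g(t)=\mathbb E[\xi_{w,i}(t)^2]=\mathbb E\big[e^{-2tZ(w)}\big]+\frac{1-p_w}{p_w}\,\mathbb E\big(e^{-tZ(w)}-g_w(t,X)\big)^2.\tag{3}$$

**Assumption 2** (Contraction). For both $w$:

(a) There is a fixed function $G$ with $\mathbb E[G(X)^2]<\infty$ such that $1-g_w(t,x)\le tG(x)$. For each $s>0$, we have $n\{1-g_w(s/n,X)\}\to s\gamma_w(X)$ almost surely.

(b) For each $t_0>0$ there is $c>0$ such that $\sup_{t\ge t_0}\Lambda^g_w(t)\le1-c/\sqrt n$ for all large $n$.

**Assumption 3** (Consistency). For all $w$ and $k$, both $\mathbb E\|\hat\mu^{(k)}_{w,Y}-\mu_{w,Y}\|_2^2$ and $\mathbb E\|\hat\mu^{(k)}_{w,Z}-\mu_{w,Z}\|_2^2$ tend to zero, where $\|\cdot\|_2$ is the norm of $L_2(\mathbb P_X)$.

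Assumption 3 can be met for all $\mathbb P$ at once. Consider the regression estimator that averages $m$ observations within cubic cells of side $b_m$, where $b_m\to0$ and $mb_m^d\to\infty$. Its expected squared $L_2$ error tends to zero whenever the response is square integrable (Györfi et al., 2002, Theorem 4.2). Our existence statements use this learner.

**Theorem 2** (Efficiency). Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E\Big(\hat\delta-\delta-\frac1n\sum_{i=1}^n(\phi_1-\phi_0)(O_i)\Big)^2=o(1/n).$$
In particular, $\hat\delta$ is efficient at $\mathbb P$, and $\sqrt n(\hat\delta-\delta)\xrightarrow{d}N(0,\sigma^2)$.

When $\sigma>0$, confidence intervals follow from any consistent variance estimator, such as that of Jin and Ba (2021, Section 4.2).

### 3.3 Special case: the even split

At $p=1/2$, the guess $g_w=1$ keeps every factor $\xi_{w,i}$ in $[-1,1]$. This is not enough. If all $Y_i=Z_i=1$ and arm $w$ has $n_w$ units, then (2) equals $1-(-1)^{n_w}$, which has variance one. A small shift removes this parity term.

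**Theorem 3** (Even split). Let $p=1/2$, and take
$$g_w(t,x)=1-\frac{1-e^{-t}}{\sqrt n},\qquad\gamma_w=0.$$
Then Assumption 2 holds for every $\mathbb P$ satisfying Assumption 1. Hence one design-unbiased estimator is efficient at all such $\mathbb P$.

The denominators may be zero or unbounded, and nothing about their distribution needs to be known. For integer denominators, (2) is the integral of a polynomial. With $g(u)=1-(1-u)/\sqrt n$,
$$\hat R_w=2\sum_{i:\,T_i=w,\ Z_i>0}Y_i\int_0^1u^{Z_i-1}g(u)^{n-n_w}\prod_{j\ne i:\,T_j=w}\big(2u^{Z_j}-g(u)\big)\,du.$$

## 4 Optimality: the critical traffic split

### 4.1 The threshold at a given distribution

We now show that the second moment in (3) constrains all unbiased estimators. Define
$$m_w(t,x)=\mathbb E[e^{-tZ(w)}\mid X=x],\qquad v_w(t)=\mathbb E\big[\operatorname{Var}(e^{-tZ(w)}\mid X)\big].$$
The guess $g_w=m_w$ minimizes (3), and the minimum is
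$$\Lambda_w(t)=\mathbb E[m_w(t,X)^2]+v_w(t)/p_w.$$
This is at most one for every $t$ exactly when $p_w$ is at least
$$p_w^*(\mathbb P)=\sup_{t>0}\frac{v_w(t)}{1-\mathbb E[m_w(t,X)^2]}.\tag{4}$$
Since $v_w\le\mathbb E[m_w(1-m_w)]\le\frac12\mathbb E[1-m_w^2]$, we always have $p_w^*(\mathbb P)\le1/2$.

A lower bound must exclude cases such as $Y=Z$, in which the ratio is known.

**Assumption 4** (Noise). For both $w$, $\mathbb E[\operatorname{Var}(Y(w)\mid X,Z(w))]>0$.

Let $M_n(\mathbb P)$ be the infimum of $\mathbb E(\hat\delta-\delta)^2$ over all design-unbiased estimators, including those tailored to $\mathbb P$.

**Theorem 4** (Sharp threshold). Suppose Assumption 1 holds. In (ii) and (iii), suppose also that Assumption 4 holds.

(i) If $p_w>p_w^*(\mathbb P)$ for both $w$, then $g_w=m_w$ and $\gamma_w=\mu_{w,Z}$ satisfy Assumption 2. Hence some design-unbiased estimator is efficient at $\mathbb P$.

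(ii) If $p_w<p_w^*(\mathbb P)$ for some $w$, then
$$\lim_{n\to\infty}M_n(\mathbb P)^{1/n}=\rho:=\max_{w}\sup_{t>0}\Lambda_w(t)>1.$$

(iii) If $p_w=p_w^*(\mathbb P)$ for some $w$ for which the supremum in (4) is attained, then $\liminf_nM_n(\mathbb P)>0$.

For example, consider revenue per purchaser, with $Z(w)\sim\text{Bernoulli}(q)$ independent of $X$. Then $p_w^*=(1-q)/(2-q)$. A purchase rate of 5% gives a threshold of about $0.487$. A 45/55 split is already below it, with $\rho\approx1.008$.

Our construction also contains the exact finite-sample optimum. Let $k_w(t,x)=\mathbb E[Y(w)e^{-tZ(w)}\mid X=x]$. Define $\hat R_w^\circ$ by (2), with $g_w=m_w$ and with $\eta_{w,i}(t)$ replaced by
$$k_w(t,X_i)+\frac{1\{T_i=w\}}{p_w}\big(Y_ie^{-tZ_i}-k_w(t,X_i)\big).$$

**Proposition 2** (Finite-sample optimality). Under Assumption 1, for every $n$ and $p$, the estimator $\hat R_1^\circ-\hat R_0^\circ$ minimizes $\mathbb E(\hat\delta-\delta)^2$ among estimators that are unbiased for $\delta_n$ on all tables, with $0/0=0$.

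**Remark.** The threshold concerns exact unbiasedness. For any $p$, take $g_w=1$ and $\gamma_w=0$, and stop the integral in (2) at $n^{-1/2}$. The resulting estimator is efficient under Assumptions 1 and 3 (Appendix A.2). By (1), its bias in arm $w$ is exactly $-R_w\exp\{-n^{-1/2}\sum_iZ_i(w)\}$. Below the threshold, removing this very small bias costs an exponential amount of variance.

### 4.2 Special case: denominators with a known range

The guess in Theorem 4(i) depends on $\mathbb P$. An explicit guess is available when pre-treatment data determine each denominator up to a constant factor. Fix $\kappa>1$ and a measurable function $a(x)\ge1$. Let $\mathcal P_\kappa$ consist of the distributions satisfying Assumption 1 and
$$a(X)\le Z(w)\le\kappa a(X),\qquad w\in\{0,1\}.$$
Put $\alpha=\arccos e^{-ta(x)}$ and $\beta=\arccos e^{-t\kappa a(x)}$. We use
$$g_w(t,x)=\frac{\cos\{(\beta+\alpha)/2\}}{\cos\{(\beta-\alpha)/2\}},\qquad\gamma_w(x)=\sqrt\kappa\,a(x),\tag{5}$$
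and define
$$p^*(\kappa)=\max_{0<u<1}\sin^2\Big(\frac{\arccos u^\kappa-\arccos u}{2}\Big).\tag{6}$$

**Theorem 5** (Known range).

(i) If $\min(p,1-p)>p^*(\kappa)$, then (5) satisfies Assumption 2 throughout $\mathcal P_\kappa$. Hence one design-unbiased estimator is efficient at every $\mathbb P\in\mathcal P_\kappa$.

(ii) There is $\mathbb P\in\mathcal P_\kappa$, with $|Y(w)|=1$ and two-valued denominators, such that $M_n(\mathbb P)$ is bounded away from zero for large $n$ if $\min(p,1-p)=p^*(\kappa)$, and grows exponentially if $\min(p,1-p)<p^*(\kappa)$.

| $\kappa$ | 2 | 3 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $p^*(\kappa)$ | 0.019 | 0.045 | 0.090 | 0.160 | 0.356 | $\to1/2$ |

*Table 1: Rounded values of (6). The first is exactly $1/2-5/(6\sqrt3)$.*

The same threshold holds without a super-population, in the bounded-outcome framework that Aronow and Lopatto (2026) use for totals.

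**Corollary 1** (Fixed populations). Let $a\ge1$ be constant, and consider the tables with $|Y_i(w)|\le1$ and $a\le Z_i(w)\le\kappa a$. Among estimators unbiased on these tables, the minimax value of $\operatorname{Var}(\hat\delta\mid\mathcal W)$ is $O(1/n)$ if $\min(p,1-p)>p^*(\kappa)$. It is bounded away from zero for large $n$ at equality, and grows exponentially below it.

Combining Theorems 3 and 5 answers our question when nothing is known about the denominators.

**Corollary 2** (Only the even split is universal). There is a design-unbiased estimator that is efficient at every $\mathbb P$ satisfying Assumption 1 if and only if $p=1/2$.

### 4.3 Prior knowledge cannot always be learned

One might hope to estimate $m_w$ and reach the threshold (4) at every distribution simultaneously. In general this is impossible, even with only two candidate distributions.

**Proposition 3.** For every $p<1/200$, there are bounded distributions $\mathbb P_1$ and $\mathbb P_2$, each satisfying the condition of Theorem 4(i), with the following property. For every design-unbiased estimator, the larger of its two mean squared errors grows at least exponentially.

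## 5 Unbiasedness with and without SDA

Under the SDA, the total $\sum_iZ_i$ is observed. Dividing the Horvitz–Thompson estimator of $\sum_i\{Y_i(1)-Y_i(0)\}$ by this total gives an unbiased estimator for every $p$. It is natural to expect a similar simplification when the treatment changes each denominator only slightly. There is none.

**Proposition 4.** Consider tables with positive integer denominators. If an estimator is unbiased on those satisfying $Z_i(1)-Z_i(0)\in\{0,1\}$ for every $i$, then it is unbiased on all of them. For each $p\ne1/2$, there is consequently a bounded distribution *satisfying the SDA* under which every such estimator has exponentially large mean squared error.

## 6 Conclusions

In a 50/50 Bernoulli experiment, a ratio metric admits an estimator that is exactly design-unbiased for any learner and efficient for consistent learners. For other splits, the best unbiased estimator passes from efficiency to exponential error at the threshold (4). Known ranges for the denominators give the explicit threshold (6) and an explicit estimator that works everywhere above it.

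Some questions remain. Theorem 4 leaves open the boundary case in which the supremum in (4) is not attained. Proposition 3 rules out full adaptation only for very uneven splits. Our efficiency results are asymptotic, and we have not evaluated the estimator on simulated or real experiments.

## References

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Cressie, N., Davis, A. S., Folks, J. L. and Policello, G. E. (1981). The moment-generating function and negative integer moments. *American Statistician* 35.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *Innovations in Theoretical Computer Science*.

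Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics* 36.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Annals of Mathematical Statistics* 20.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. *Nature* 174.

Jin, Y. and Ba, S. (2021). Towards optimal variance reduction in online controlled experiments. arXiv:2110.13406.

Kakehi, H. (2026). Regression adjustment for ratios of treatment effects in randomized experiments. arXiv:2610.35666.

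Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. *Journal of the American Statistical Association* 54.

Middleton, J. A. and Aronow, P. M. (2015). Unbiased estimation of the average treatment effect in cluster-randomized experiments. *Statistics, Politics and Policy* 6.

Najmi, A. and Keselman, M. D. (2026). Optimal variance reduction in randomized experiments. arXiv:2608.23615.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences* 113.

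Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.

## Appendix A. Proof of results on the estimator

When one arm $w$ is fixed, we drop its index and write $Y,Z$ for its potential outcomes. We put $I=1\{T=w\}$, $\pi=p_w$ and $\nu=\mathbb E[Z]$. The norm $\|\cdot\|$ is the $L_2$ norm of a random variable. Positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or $t$.

### A.1 Proof of unbiasedness

*Proof of Theorem 1.* We have $|\xi_i(t)|\le1/\pi$. Since $Y_i\ne0$ implies $Z_i\ge1$, we also have $|\eta_i(t)|\le|Y_i|e^{-t}/\pi$. Thus (2) converges absolutely.

Given $\mathcal W$, factors with different indices are independent. Their means are $\mathbb E[\xi_i(t)\mid\mathcal W]=e^{-tZ_i}$ and $\mathbb E[\eta_i(t)\mid\mathcal W]=Y_ie^{-tZ_i}$. Identity (1) gives $\mathbb E[\hat R\mid\mathcal W]=R$.

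For $i\in\mathcal D^{(k)}$, the value $\hat h^{(k)}(X_i)$ does not depend on $T_i$. Each adjustment term therefore has conditional mean zero. ∎

### A.2 Proof of efficiency

*Proof of Theorem 2.* Let $F_t$ be the integrand in (2). Write
$$\lambda(t)=\|\xi(t)\|,\qquad L(t)=\mathbb E[e^{-tZ}],\qquad b(t)=\mathbb E[Ye^{-tZ}],$$
and let $\tilde\xi=\xi-L$ and $\tilde\eta=\eta-b$. Note that $0<L\le\lambda$.

**Step 1: Bounds on one factor.** Assumption 2(a) gives $|1-\xi(t)|\le t\{G(X)+Z\}/\pi$. Hence
$$\|\tilde\xi(t)\|\le Ct,\qquad |b(t)|,\ \|\tilde\eta(t)\|\le\|\eta(t)\|\le Ce^{-t}.\tag{7}$$
By (3) and $e^{-x}\le1-x+x^2/2$, we have $\lambda(t)^2\le1-2\nu t+Ct^2$. So there is $t_0>0$ such that $\lambda(t)\le e^{-\nu t/2}$ on $[0,t_0]$.

For large $n$ and $t\ge t_0$, Assumption 2(b) gives $\lambda(t)\le1$ and $\lambda(t)^{n-3}\le e^{-c\sqrt n}$. It follows that
$$\int_0^\infty t^je^{-t}\lambda(t)^{n-3}\,dt=O(n^{-j-1}),\qquad j=0,1,2.\tag{8}$$

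We use the orthogonal Hoeffding decomposition (see Efron and Stein, 1981),
$$\hat R=\mathbb E[\hat R]+\sum_{i=1}^nf_n(O_i)+Q_n,$$
where $Q_n$ collects the components involving at least two units. Since $\int\|F_t\|\,dt<\infty$, its projections commute with integration in $t$.

**Step 2: The mean.** We have $\mathbb E[\hat R]=n\int bL^{n-1}\,dt$, and also
$$n\int_0^\infty\mathbb E[Ze^{-tZ}]L(t)^{n-1}\,dt=1-\mathbb P(Z=0)^n.$$
Therefore
$$\mathbb E[\hat R]-\theta=n\int_0^\infty\mathbb E[(Y-\theta Z)e^{-tZ}]L(t)^{n-1}\,dt-\theta\,\mathbb P(Z=0)^n.$$
The variable $Y-\theta Z$ has mean zero and vanishes unless $Z\ge1$. Thus
$$\big|\mathbb E[(Y-\theta Z)e^{-tZ}]\big|=e^{-t}\big|\mathbb E[(Y-\theta Z)(e^{-t(Z-1)}-1)]\big|\le Cte^{-t}.$$
By (8), $\mathbb E[\hat R]-\theta=O(1/n)$.

**Step 3: Higher-order components.** Let $\Delta_i$ be the identity minus expectation over $O_i$. The operator $\Delta_i\Delta_j$ retains exactly the components involving both $i$ and $j$. By symmetry and orthogonality,
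$$\|Q_n\|^2\le\binom n2\|\Delta_1\Delta_2\hat R\|^2.$$
Direct calculation gives
$$\Delta_1\Delta_2F_t=(\tilde\eta_1\tilde\xi_2+\tilde\xi_1\tilde\eta_2)\prod_{j\ge3}\xi_j+\tilde\xi_1\tilde\xi_2\sum_{i\ge3}\eta_i\prod_{j\ge3,\,j\ne i}\xi_j.$$
By independence and (7), its norm is at most $C(t+nt^2)e^{-t}\lambda(t)^{n-3}$. Minkowski's inequality and (8) yield $\|\Delta_1\Delta_2\hat R\|=O(n^{-2})$. Hence $\|Q_n\|=O(1/n)$.

**Step 4: The linear component.** Substituting $t=s/n$ gives
$$nf_n=\int_0^\infty\big[\tilde\eta L^{n-1}+(n-1)\tilde\xi\,bL^{n-2}\big](s/n)\,ds.$$
The range $s>nt_0$ contributes $O(n^2e^{-c\sqrt n})$ in norm. On the remaining range, the norm of the integrand is at most $C(1+s)e^{-cs}$.

Fix $s$, and let $\zeta=\gamma(X)+(I/\pi)\{Z-\gamma(X)\}$. By Assumption 2(a) and dominated convergence,
$$\tilde\eta(s/n)\to IY/\pi-\mathbb E[Y],\qquad n\tilde\xi(s/n)\to-s(\zeta-\nu)\qquad\text{in }L_2.$$
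Also $b(s/n)\to\mathbb E[Y]$ and $L(s/n)^n\to e^{-s\nu}$. Dominated convergence in $s$ now gives, in $L_2$,
$$nf_n\to\int_0^\infty e^{-s\nu}\Big\{\frac{IY}\pi-\mathbb E[Y]-s(\zeta-\nu)\mathbb E[Y]\Big\}ds=\frac{IY/\pi-\theta\zeta}{\nu}=:\psi.$$
Both $f_n$ and $\psi$ have mean zero. Steps 2–4 therefore show that
$$\Big\|\hat R-\theta-\frac1n\sum_i\psi(O_i)\Big\|=o(n^{-1/2}).\tag{9}$$

**Step 5: The adjustment.** Put $h=\{\mu_Y-\theta(\mu_Z-\gamma)\}/\nu$. Then $\psi-(I/\pi-1)h(X)=\phi_w$.

We first check that the coefficients $1/\bar Z$ and $\bar Y/\bar Z^2$, set to zero when $\bar Z=0$, converge in $L_2$ to $1/\nu$ and $\theta/\nu$. Let $m$ be the size of the fold on which they are computed, and let $E=\{\bar Z<\mathbb P(Z>0)/4\}$. Off $E$, the coefficient $1/\bar Z$ is bounded. Moreover, $\bar Z\to\nu$ and $\bar Y\to\mathbb E[Y]$ in $L_2$. This gives the required convergence off $E$.

For each $i$ in that fold, $E$ implies
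$$\sum_{j\ne i}I_j1\{Z_j>0\}<m\pi\,\mathbb P(Z>0)/4.$$
This event is independent of $O_i$ and has probability at most $Ce^{-cm}$ by Hoeffding's inequality. Since $\bar Y^2\le m^{-1}\sum_i(I_iY_i/\pi)^2$, we get $\mathbb E[(1+\bar Y^2)1_E]\le Ce^{-cm}$. A nonzero $\bar Z$ is at least $1/m$, so $E$ contributes at most $Cm^4e^{-cm}$ to the squared errors of the coefficients.

The coefficients are independent of the fitted regressions. Assumption 3 thus implies $\mathbb E\|\hat h^{(k)}-h\|_2^2\to0$. Conditionally on the other folds, the summands in fold $k$ are independent with mean zero. Hence
$$\mathbb E\Big(\frac1n\sum_{i\in\mathcal D^{(k)}}(I_i/\pi-1)(\hat h^{(k)}-h)(X_i)\Big)^2\le\frac{1-\pi}{n\pi}\,\mathbb E\|\hat h^{(k)}-h\|_2^2=o(1/n).$$
Combine this with (9), sum over the folds, and subtract the two arms. ∎

For the truncated estimator in the Remark, all integrals lie within $[0,t_0]$ for large $n$, so Assumption 2(b) is not needed. The only other change is in Step 2, where $\mathbb P(Z=0)^n$ becomes $L(n^{-1/2})^n\le e^{-c\sqrt n}$.

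### A.3 Proof for the even split

*Proof of Theorem 3.* Assumption 2(a) holds with $G=1$ and $\gamma=0$. Let $u=e^{-tZ}$ and $r=n^{-1/2}(1-e^{-t})$, so that $g=1-r$. Since $u^2+(1-u)^2\le1$,
$$u^2+(u-g)^2\le1-2r(1-u)+r^2.$$
Also $\mathbb E[1-u]\ge(1-e^{-t})\mathbb P(Z>0)$. By (3),
$$1-\Lambda^g(t)\ge n^{-1/2}(1-e^{-t})^2\big\{2\mathbb P(Z>0)-n^{-1/2}\big\}.$$
This proves Assumption 2(b). Theorems 1 and 2 complete the proof. ∎

## Appendix B. Proof of results on the threshold

In B.1 and B.2 we may assume that $(Y(1),Z(1))$ and $(Y(0),Z(0))$ are conditionally independent given $X$. Passing to this coupling changes neither $\delta$ nor the law of the observations, so it preserves every mean squared error. Write $\mathcal O=(O_1,\dots,O_n)$. Auxiliary randomness can be averaged out without affecting unbiasedness or increasing the error, so we take estimators to be functions of $\mathcal O$.

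Under this coupling, suppose $f$ is a square-integrable function of $(X,Y(w),Z(w))$, and let $\bar f=\mathbb E[f\mid X]$. Then
$$\mathbb E\Big[\bar f+\frac{f-\bar f}{p_w}\,\Big|\,O\Big]=\bar f+\frac{1\{T=w\}}{p_w}(f-\bar f).\tag{10}$$

### B.1 A lower bound for all unbiased estimators

**Lemma 1.** Suppose Assumptions 1 and 4 hold. Let $\mathcal A$ be a measurable set containing $(X,Y(w),Z(w))$ almost surely for both $w$. Fix an arm $w$ and $s>0$. There is $c>0$ such that the following holds for all large $n$. Every estimator that is unbiased on the tables with all triples in $\mathcal A$ and positive denominator totals satisfies
$$\mathbb E(\hat\delta-\delta)^2\ge c\,n^{-1}\Lambda_w(s)^n.$$
If $s$ maximizes $\Lambda_w$, the factor $n^{-1}$ can be removed.

*Proof.* By symmetry take $w=1$. We may assume $\hat\delta\in L_2$.

**Step 1: A test variable.** Define
$$\varepsilon_i=Y_i(1)-\mathbb E[Y_i(1)\mid X_i,Z_i(1)],\qquad J=1\{Z_1(0)>0\},$$
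$$U_j=m_1(s,X_j)+\frac{e^{-sZ_j(1)}-m_1(s,X_j)}p,\qquad V=J\sum_{i=2}^n\varepsilon_i\prod_{j\ne1,i}U_j.$$
The variable $V$ is a square-integrable function of the table and has mean zero. Since $\varepsilon_i=0$ when $Z_i(1)=0$, both denominator totals are positive almost surely on $\{V\ne0\}$. Unbiasedness gives
$$\mathbb E[(\hat\delta-\delta)V]=\mathbb E[\delta_nV].$$

**Step 2: Its correlation with the target.** Given all entries of the table except $Y_i(1)$, the residual $\varepsilon_i$ has mean zero. So the only part of $\delta_n$ that contributes against the $i$th summand of $V$ is $\varepsilon_i/\sum_lZ_l(1)$. The Laplace representation and Fubini's theorem give
$$\mathbb E[\delta_nV]=(n-1)\int_0^\infty A(t)H(s,t)^{n-2}\,dt,$$
where
$$A(t)=\mathbb E[\varepsilon_2^2e^{-tZ_2(1)}]\;\mathbb E[Je^{-tZ_1(1)}],$$
$$H(s,t)=\mathbb E[U_je^{-tZ_j(1)}]=\mathbb E[m_1(s,X)m_1(t,X)]+\frac1p\mathbb E\big[\operatorname{Cov}(e^{-sZ(1)},e^{-tZ(1)}\mid X)\big].$$
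The function $A$ is continuous and strictly positive. Two decreasing functions of the same variable have nonnegative covariance, so $H\ge0$. There is therefore no cancellation in the integral.

**Step 3: Its projection on the data.** Let $\xi_j$ use the guess $m_1$. By (10) and independence across units,
$$\mathbb E[V\mid\mathcal O]=\mathbb E[J\mid O_1]\sum_{i=2}^nT_i\varepsilon_i\prod_{j\ne1,i}\xi_j(s).$$
The summands are orthogonal, because $\mathbb E[T_i\varepsilon_i\xi_i(s)]=0$. Hence
$$\|\mathbb E[V\mid\mathcal O]\|^2\le(n-1)\,\mathbb E[\varepsilon_2^2]\,\Lambda_1(s)^{n-2}.$$
Since $\hat\delta$ is a function of $\mathcal O$, the Cauchy–Schwarz inequality yields
$$\mathbb E(\hat\delta-\delta)^2\ge\frac{n-1}{\mathbb E[\varepsilon_2^2]\,\Lambda_1(s)^{n-2}}\Big(\int_0^\infty A(t)H(s,t)^{n-2}\,dt\Big)^2.\tag{11}$$

**Step 4: Localization.** The function $H$ is symmetric and smooth on $(0,\infty)^2$, and $H(s,s)=\Lambda_1(s)>0$. Near $s$ we have $H(s,t)\ge\Lambda_1(s)(1-C|t-s|)$. Restricting the integral in (11) to $|t-s|\le1/n$ bounds it below by $c\Lambda_1(s)^{n-2}/n$. This proves the first claim.

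If $s$ is a maximizer, then $\partial_tH(s,t)|_{t=s}=\Lambda_1'(s)/2=0$. Near $s$ we then have $H(s,t)\ge\Lambda_1(s)\{1-C(t-s)^2\}$. Restricting to $|t-s|\le n^{-1/2}$ proves the second claim. ∎

### B.2 Proofs for a given distribution

We take all conditional means from a fixed regular conditional distribution, chosen to have finite second moments at every $x$.

*Proof of Theorem 4.* (i) We have $1-m_w(t,x)\le t\mu_{w,Z}(x)$. Dominated convergence gives the slope $\gamma_w=\mu_{w,Z}$, so Assumption 2(a) holds. For $t\ge t_0$, definition (4) gives
$$1-\Lambda_w(t)\ge\Big(1-\frac{p_w^*}{p_w}\Big)\big(1-\mathbb E[m_w(t,X)^2]\big)\ge\Big(1-\frac{p_w^*}{p_w}\Big)\big(1-\mathbb E[e^{-t_0Z(w)}]\big)>0.$$
This proves Assumption 2(b).

(ii) Definition (4) implies $\rho>1$. Lemma 1, applied to every $w$ and $s$, gives $\liminf M_n^{1/n}\ge\rho$. Conversely, with $g_w=m_w$,
$$\|\hat R_w\|\le n\int_0^\infty\|\eta_w(t)\|\Lambda_w(t)^{(n-1)/2}\,dt\le Cn\rho^{n/2}.$$
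The estimator $\hat R_1-\hat R_0$ is design-unbiased, so $M_n\le Cn^2\rho^n$.

(iii) Here $\Lambda_w\le1$, with equality at some $s>0$. Apply the second claim of Lemma 1. ∎

*Proof of Proposition 2.* The proof of Theorem 1 shows that $\hat\delta^\circ=\hat R_1^\circ-\hat R_0^\circ$ is unbiased on all tables. In the formula for $\hat R_w^\circ$, replace every $1\{T_i=w\}$ by $1$ and every observed outcome by its arm-$w$ potential outcome. Call the result $V_w$, and put $V^\circ=V_1-V_0$. This is a square-integrable function of $\mathcal W$. By (10) and independence, $\hat\delta^\circ=\mathbb E[V^\circ\mid\mathcal O]$.

Any competitor with finite mean squared error equals $\hat\delta^\circ+N$, where $\mathbb E[N\mid\mathcal W]=0$. Thus
$$\mathbb E[N(\hat\delta^\circ-\delta)]=\mathbb E[N(V^\circ-\delta)]=0.$$
Its mean squared error exceeds that of $\hat\delta^\circ$ by $\mathbb E[N^2]$. ∎

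### B.3 Proofs for a known range

*Proof of Theorem 5.* The function in (6) is continuous on $[0,1]$, vanishes at the endpoints and is positive inside. Its maximum is therefore attained.

(i) Put $\vartheta=(\beta-\alpha)/2$, so that $\sin^2\vartheta\le p^*(\kappa)$. The addition formulas give
$$\cos\alpha-g=\sin\alpha\tan\vartheta,\qquad g-\cos\beta=\sin\beta\tan\vartheta,\qquad1-g^2=\frac{\sin\alpha\sin\beta}{\cos^2\vartheta}.\tag{12}$$
In particular $g\in[\cos\beta,\cos\alpha]$. Thus $1-g\le t\kappa a(x)$, and $a(X)\le Z$ is square integrable. As $t\downarrow0$,
$$1-g=\frac{2\sin(\alpha/2)\sin(\beta/2)}{\cos\vartheta}\sim t\sqrt\kappa\,a(x).$$
This proves Assumption 2(a).

By (12), the convex function $u\mapsto|u-g|-\tan\vartheta\sqrt{1-u^2}$ vanishes at both ends of $[\cos\beta,\cos\alpha]$. It is therefore nonpositive on this interval, which contains $u=e^{-tZ}$. Set
$$r=\frac{1-\pi}{\pi}\cdot\frac{p^*(\kappa)}{1-p^*(\kappa)}.$$
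If $\pi\ge p^*(\kappa)$, then $r\le1$ and
$$\mathbb E[\xi_i(t)^2\mid\mathcal W]=u^2+\frac{1-\pi}\pi(u-g)^2\le u^2+r(1-u^2)\le1-(1-r)(1-e^{-2t}).\tag{13}$$
For $\pi>p^*(\kappa)$ we have $r<1$, and Assumption 2(b) follows.

(ii) Inequality (13) with $\pi=p^*(\kappa)$, together with $\Lambda_w\le\Lambda_w^g$, shows that $p_w^*(\mathbb P)\le p^*(\kappa)$ throughout $\mathcal P_\kappa$. We construct a distribution attaining equality.

Let $X\equiv x_0$ and $a=a(x_0)$. Choose $s$ so that $e^{-sa}$ is a maximizer in (6). Let $Z(1)=Z(0)=Z$ take values in $\{a,\kappa a\}$, with probabilities chosen so that $\mathbb E[e^{-sZ}]=g(s,x_0)$. Let $Y(1)$ and $Y(0)$ be independent uniform signs, independent of $Z$. At $t=s$, (12) gives
$$\frac{\operatorname{Var}(e^{-sZ})}{1-g^2}=\frac{(\cos\alpha-g)(g-\cos\beta)}{1-g^2}=\sin^2\vartheta=p^*(\kappa).$$
Hence $p_w^*(\mathbb P)=p^*(\kappa)$ for both arms, and the supremum in (4) is attained. Apply Theorem 4(ii) and (iii). ∎

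*Proof of Corollary 1.* Above the threshold, use $\hat R_1-\hat R_0$ with the guess (5). Take all norms and expectations conditionally on the table. By (13), every $\|\xi_i(t)\|$ is at most $e^{-c\min(t,1)}$. Also $\|\eta_i(t)\|\le Ce^{-t}$ and $\|\xi_i(t)-1\|\le Ct$, uniformly over the tables. Therefore
$$\|\Delta_i\hat R_w\|\le C\int_0^\infty(1+nt)e^{-t}e^{-c(n-2)\min(t,1)}\,dt=O(1/n).$$
The Efron–Stein inequality gives $\operatorname{Var}(\hat R_w\mid\mathcal W)\le\sum_i\|\Delta_i\hat R_w\|^2=O(1/n)$.

For the lower bounds, draw the table from the distribution just constructed. There $\delta=0$ and $\mathbb E[\delta_n^2]\le2/n$, so
$$\mathbb E[\operatorname{Var}(\hat\delta\mid\mathcal W)]\ge\mathbb E[\hat\delta^2]-2/n.$$
Apply Lemma 1 with $\mathcal A=\{|y|\le1,\ a\le z\le\kappa a\}$. ∎

*Proof of Corollary 2.* Sufficiency is Theorem 3. The expression in (6) never exceeds $1/2$, and taking $u=e^{-1/\sqrt\kappa}$ shows that $p^*(\kappa)\to1/2$. If $p\ne1/2$, choose an integer $\kappa$ with $p^*(\kappa)>\min(p,1-p)$. Then apply Theorem 5(ii) with $a\equiv1$. ∎

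## Appendix C. Proof of the remaining impossibility results

*Proof of Proposition 1.* Let $X$ be constant, $Y(1)=1$, $Z(1)\in\{1,2\}$ and $(Y(0),Z(0))=(0,1)$.

(i) If $\mathbb P(Z(1)=2)=q$, the expectation of any estimator is a polynomial in $q$. The target $\delta=1/(1+q)$ is not.

(ii) Sum the unbiasedness identity over the treated denominators $z\in\{1,2\}^n$, with signs $(-1)^{\sum_i(z_i-1)}$. An assignment with $T_i=0$ produces data that do not depend on $z_i$, so its contribution cancels. The estimator side is thus zero. The target side is $n\int_0^\infty(e^{-t}-e^{-2t})^n\,dt>0$, a contradiction. ∎

*Proof of Proposition 3.* Since $p<27/4096$, we can choose $b$ with $32p<b<\sqrt{27p}/2$. Choose $q\in(0,1)$ with $q(1-q)=b^2$. Let $X$ be constant and $(Y(0),Z(0))=(0,1)$. Let $Y(1)$ be a uniform sign, independent of $Z(1)\in\{1,2\}$. The probability that $Z(1)=2$ is $q$ under $\mathbb P_1$ and $1-q$ under $\mathbb P_2$.

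Both distributions have $\delta=0$ and $p_0^*=0$. Writing $u=e^{-t}$ and using $\mathbb E[e^{-tZ(1)}]\le u$, both also have
$$p_1^*\le\sup_{0<u<1}\frac{b^2u^2(1-u)^2}{1-u^2}\le\frac{4b^2}{27}<p.$$

Let $D(y,z)$ be the value of the estimator when all units are treated and have outcomes $(y,z)$. Sum the unbiasedness identity over $y\in\{-1,1\}^n$ and $z\in\{1\}\times\{1,2\}^{n-1}$, with weights $2^{-n}y_1(-1)^{\sum_i(z_i-1)}$. Every assignment containing a control unit cancels. What remains is
$$\Big(\frac p2\Big)^n\sum_{y,z}\pm D(y,z)=\int_0^1(u-u^2)^{n-1}\,du=\frac1{(2n-1)\binom{2n-2}{n-1}}\ge\frac{4^{-n}}n.$$
The sum has at most $4^n$ terms. The Cauchy–Schwarz inequality gives $\sum_{y,z}D(y,z)^2\ge n^{-2}(16p^2)^{-n}$.

For each of these data sets, the probabilities under $\mathbb P_1$ and $\mathbb P_2$ have geometric mean $(pb/2)^n$. Consequently
$$\tfrac12\big(\mathbb E_1[\hat\delta^2]+\mathbb E_2[\hat\delta^2]\big)\ge\frac1{n^2}\Big(\frac b{32p}\Big)^n,$$
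and $b>32p$. ∎

*Proof of Proposition 4.* Fix the covariates and all rows except row $i$. Conditioning on $T_i$ shows that the bias has the form
$$\mathbb E[\hat\delta\mid\mathcal W]-\delta_n=f_1(Y_i(1),Z_i(1))+f_0(Y_i(0),Z_i(0)).$$
Suppose it vanishes whenever $Z_i(1)-Z_i(0)\in\{0,1\}$. Then
$$f_1(y,z)=-f_0(y',z)=f_1(y'',z+1)$$
for all $y,y',y''$ and all positive integers $z$. Hence $f_1$ is constant and $f_0=-f_1$. The bias therefore vanishes without the restriction on row $i$. Removing the restrictions one row at a time proves the first claim.

The distribution used in the proof of Corollary 2 satisfies the SDA and has denominators in $\{1,\kappa\}$, with $\kappa$ an integer. Apply Lemma 1 to it, taking $\mathcal A$ to be the set of triples with a positive integer denominator. This proves the second claim. ∎
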